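# NONPARAMETRIC RECURSIVE VARIANCE ESTIMATION WITHOUT A PILOT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive estimates of $\mathrm{Var}(Y|X=x)$ from i.i.d. data in $\mathbb R^d\times\mathbb R$ carry along a pilot estimate of the regression function. We ask whether the new estimate can be computed from $n$, the old estimate and the new observation alone. Suppose that, near $x$, the conditional fourth moments are bounded, the variance function and the positive design density have smoothness $\gamma$, and the regression function has smoothness at least $\max(\gamma/2,\gamma-1)$. We construct such a recursion, Lipschitz in the old estimate, which converges a.s. and attains the minimax mean square rate $n^{-2\gamma/(2\gamma+d)}$. The price is a larger gain (the mean Lipschitz constant of the increment). Gain $O(n^{-a})$ and uniform mean square error $O(n^{-2b})$, $b>0$, are compatible if and only if $b\le\min(1-a,\gamma/(2\gamma+d))$. With unknown design density, no such recursion that is linear in the old estimate has a uniform polynomial rate.

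AMS Classification: 62 G 05, 62 L 20

Key words: variance estimation, recursive estimation, stochastic approximation, elicitability, commutator of flows, speed of convergence.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $Z=(X,Y)\in\mathbb R^d\times\mathbb R$ with law $P$. Write $g$ for the density of $X$, and put $f(z)=E(Y|X=z)$, $\sigma^2(z)=\mathrm{Var}(Y|X=z)$. A point $x$ is fixed throughout, and for a kernel $k$ we write $k_h(z)=h^{-d}k((z-x)/h)$. Stadtmüller and Tsybakov (1995) estimate $\sigma^2(x)$ by the pair of recursions

$$\hat f_n=\hat f_{n-1}+\rho_n(Y_n-\hat f_{n-1})K_{H_n}(X_n),\tag{1.1}$$

$$\hat\sigma^2_n=\hat\sigma^2_{n-1}+\rho_n'\big((Y_n-\hat f_{n-1})^2-\hat\sigma^2_{n-1}\big)k_{h_n}(X_n),\tag{1.2}$$

and obtain their rates with steps $\rho_n,\rho_n'$ of order $1/n$. The first recursion, due to Révész (1973), needs only its own previous value. The second needs the first as a pilot. Is the pilot necessary?

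Call a recursion *pilot-free* if it has the form

$$s_n=s_{n-1}+\psi_n(s_{n-1},Z_n),\tag{1.3}$$

where $s_0$ is a constant, the $\psi_n$ are nonrandom measurable functions, and $s_n$ itself is the estimate of $\sigma^2(x)$ at every time $n$.

We work with the following class of laws. Fix $\beta,\gamma,\varepsilon,g^*,R>0$ and put $I=x+[-\varepsilon,\varepsilon]^d$. Let $\lfloor\gamma\rfloor$ be the largest integer below $\gamma$. A function on $I$ belongs to $\mathrm{Lip}_\gamma$ if its derivatives of orders $0,\dots,\lfloor\gamma\rfloor$ are bounded by $R$, and those of order $\lfloor\gamma\rfloor$ are Hölder continuous with exponent $\gamma-\lfloor\gamma\rfloor$ and constant $R$. The class $\mathcal P$ consists of all $P$ with

$$f\in\mathrm{Lip}_\beta,\qquad \sigma^2,g\in\mathrm{Lip}_\gamma,\qquad g(z)\ge g^*,\qquad E(Y^4|X=z)\le R\qquad(z\in I).$$

So that $\mathcal P$ contains the simple laws used in the lower bounds, we assume $R\ge\max(1,3g^*)$ and $4g^*|I|\le1$. Put

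$$r_n=\sup_{P\in\mathcal P}E_P(s_n-\sigma^2(x))^2,\qquad \alpha=\min(\gamma,\,2\beta,\,\beta+1).$$

The question needs some regularity of $\psi_n$, since the digits of one number can store two. We say that (1.3) has *gain* $\gamma_n<\infty$ if, for all $P\in\mathcal P$ and $s,s'\in\mathbb R$, the variable $\psi_n(s,Z)$ is integrable and

$$E_P|\psi_n(s,Z)-\psi_n(s',Z)|\le\gamma_n|s-s'|.\tag{1.4}$$

For a recursion like (1.1), the gain is a constant multiple of the step $\rho_n$.

Our estimator is defined as follows. Let $k$ be bounded and supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lfloor\gamma\rfloor$. Let $\pi(s)$ be the point of $[0,R]$ nearest to $s$. Time is divided into cycles $j=1,2,\dots$, and cycle $j$ consists of five phases of $L_j$ observations each. Write $j(n)$ for the cycle containing $n$. In cycle $j$ put

$$\begin{aligned}\xi_1(s,y)&=\cos(s/w_j)+y\sin(s/w_j), &\xi_3&=-\xi_1,\\ \xi_2(s,y)&=y\cos(s/w_j)+(y^2-\pi(s))\sin(s/w_j),\qquad &\xi_4&=-\xi_2 .\end{aligned}$$

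Starting from $s_0=0$, define

$$s_n=s_{n-1}+\frac{w_j}{L_j}\times\begin{cases}\xi_i(s_{n-1},Y_n)\,k_{h_j}(X_n)&\text{in phase } i=1,2,3,4,\\ \pi(s_{n-1})-s_{n-1}&\text{in phase }5.\end{cases}\tag{1.5}$$

With $\eta_j=(L_jh_j^d)^{-1}$, we require

$$0<w_j\le\tfrac12,\quad 0<h_j\le\varepsilon,\quad \eta_j\le1,\qquad w_j,h_j,\eta_j\to0,\qquad \sum_j w_j=\infty.\tag{1.6}$$

**Theorem 1.** Assume (1.6). The recursion (1.5) is pilot-free and has gain $O(1/L_{j(n)})$.

(i) If $\sum_j w_j(w_j+h_j^{2\alpha}+\eta_j^2)<\infty$, then $s_n\to\sigma^2(x)$ a.s. for every $P\in\mathcal P$.

(ii) We have $r_n\to0$ as $n\to\infty$.

(iii) There is a constant $\kappa^*$, depending only on $\mathcal P$ and $k$, such that if for all large $j$

$$w_j=\kappa/j\ \text{ with }\kappa\ge\kappa^*,\qquad h_j=j^{-1/\alpha},\qquad L_j\ge j^{1+d/\alpha},$$

then $r_n=O(j(n)^{-2})$, and the condition in (i) holds. In particular, $L_j=\lceil j^{1+d/\alpha}\rceil$ gives

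$$r_n=O(n^{-2\alpha/(2\alpha+d)})\quad\text{with gain}\quad O(n^{-(\alpha+d)/(2\alpha+d)}).$$

All proofs are in Section 2.

**Remarks:** The mean increments of phases 1 and 2 are vector fields on the line. Up to a common factor, their coefficients are the rows of a kernel approximation to

$$g(x)\begin{pmatrix}1&f(x)\\ f(x)&E(Y^2|X=x)-\pi(s)\end{pmatrix}.$$

The determinant of this matrix is $g^2(x)(\sigma^2(x)-\pi(s))$. Phases 3 and 4 run the two fields backwards, and the net displacement is a positive multiple of the determinant. Phase 5 only keeps $s_n$ from straying. If $Y$ is bounded, then for large $n$ each update is an increasing map with slopes close to one, so no rearrangement of digits takes place.

Earlier work points to a negative answer to our question. A Robbins–Monro procedure with a fixed score $V$ seeks a root of $EV(s,Z)=0$. The laws for which a given $s$ is a root form a convex set, and the laws with a given variance do not. This is the observation of Osband (1985) that the variance is not elicitable. Frongillo and Kash (2021) show that, on sufficiently rich classes of laws, two dimensions are needed to obtain the variance from a functional defined by such an estimating equation. Accordingly, the methods known to us store a second number: the mean, as in Welford (1962) and (1.2), or an earlier observation, as in Casalaina-Martin et al. (2017). Theorem 1 shows that a score which varies with time removes this obstruction. For $\alpha=\gamma$ there is no loss in rate.

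Steering by commutators of vector fields is borrowed from control theory. See Dürr et al. (2013) for extremum seeking, Scheinker and Krstić (2014) for sine and cosine fields, and Feiling et al. (2022) for discrete time. There the bracket yields the gradient of a measured cost. Here it yields a product of expectations, and we use an exact formula for the commutator in place of a small-amplitude expansion.

We have $\alpha=\gamma$ if and only if $\beta\ge\max(\gamma/2,\gamma-1)$. The restriction comes from the term $\int k_h(f-f(x))^2g$. The same term enters the mean increment of (1.2). It is missing from formula (2.2) of Stadtmüller and Tsybakov (1992 version), where $f(X_n)$ is replaced by $f(x)$. For $\alpha<\gamma$ we make no claim of optimality; see Wang et al. (2008) and Shen et al. (2020) for nonrecursive rates with a rough mean.

The gain in Theorem 1(iii) is much larger than $1/n$. The next result shows that every pilot-free recursion has to pay this price.

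**Theorem 2.** Let a pilot-free recursion have gain $\gamma_n$. Suppose that $\sup_{P\in\mathcal P}E_P|s_n-\sigma^2(x)|\le\delta_n$ for all $n\ge0$, where $\delta_n$ is nonincreasing and tends to zero. Then

$$\sum_{n=1}^\infty\gamma_n\delta_{n-1}=\infty .\tag{1.7}$$

**Corollary.** Let $\beta\ge\max(\gamma/2,\gamma-1)$, $a\ge0$ and $b>0$. A pilot-free recursion with gain $O(n^{-a})$ and $r_n=O(n^{-2b})$ exists if and only if

$$b\le\min\Big(1-a,\ \frac{\gamma}{2\gamma+d}\Big).$$

**Remark:** With the customary gain $O(1/n)$, the choice $L_j=2^j$ in Theorem 1(iii) gives $r_n=O((\log n)^{-2})$. By Theorem 2, the exponent 2 cannot be increased.

Each of (1.1) and (1.2) is linear in the estimate it updates, while (1.5) is not. Since $g$ is unknown in $\mathcal P$, nonlinearity is also unavoidable, whatever the gain and the smoothness.

**Theorem 3.** Let $s_n=A_n(Z_n)s_{n-1}+B_n(Z_n)$, where $s_0$ is a constant and the nonrandom functions $A_n,B_n$ are square integrable under every $P\in\mathcal P$. Then there is no $b>0$ for which $r_n=O(n^{-2b})$.

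## 2. Proofs

**Proof of Theorem 1.** Here $C,c,c_i$ and the constants in $O(\cdot)$ depend only on $\mathcal P$ and $k$, except in the final rates, where they also depend on the tuning sequences. Put $T=\sigma^2(x)\in[0,R]$. We consider one cycle, drop the index $j$, and condition on the past. Let $s$ be the state at the start of the cycle, $s'$ the state after phase 4, and $s''$ the state after phase 5.

In phases 1 to 4 the increment in (1.5) is Lipschitz in the state with constant $C(1+Y_n^2)|k_h(X_n)|/L$, whose mean is at most $C/L$. In phase 5 the constant is $w/L$. This proves the assertion about the gain.

*The determinant.* Let $M_i=E(Y^ik_h(X))$ for $i=0,1,2$. These numbers are bounded. Define

$$V_1(u)=M_0\cos u+M_1\sin u,\qquad V_2(u)=M_1\cos u+(M_2-\pi(s)M_0)\sin u .$$

Direct computation shows that the bracket does not depend on $u$:

$$V_1V_2'-V_2V_1'=M_0M_2-M_1^2-\pi(s)M_0^2=:\Delta .\tag{2.1}$$

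The quantity $M_0M_2-M_1^2$ is unchanged when a constant is subtracted from $Y$. Hence, with $f_0=f-f(x)$,

$$M_0M_2-M_1^2=M_0\int k_h(\sigma^2+f_0^2)g-\Big(\int k_hf_0\,g\Big)^2 .$$

Write $f_0=Q+\omega$, where $Q$ is the Taylor polynomial of $f_0$ at $x$ of degree $\lfloor\beta\rfloor$. On the support of $k_h$ we have $|Q|\le Ch$ and $|\omega|\le Ch^\beta$. The functions $(\sigma^2-T)g$, $Qg$ and $Q^2g$ vanish at $x$ and have bounded Hölder norms of order $\gamma$. Their integrals against $k_h$ are therefore $O(h^\gamma)$. Moreover $|2Q\omega+\omega^2|\le C(h^{\beta+1}+h^{2\beta})$. It follows that

$$\Delta=M_0^2\,(T-\pi(s))+O(h^\alpha),\qquad M_0=g(x)+O(h^\gamma).\tag{2.2}$$

*The commutator.* Let $\phi_t$ and $\chi_t$ be the flows of $V_1$ and $V_2$, and put $F=\chi_{-1}\circ\phi_{-1}\circ\chi_1\circ\phi_1$. We claim that

$$F(u)-u=p(u)\,\Delta,\qquad c\le p(u)\le C.\tag{2.3}$$

Since $V_1'$ and $V_2'$ are bounded, $\phi_t'$ and $\chi_t'$ lie between two positive constants for $|t|\le1$. From $\partial_t\phi_t'=V_1'(\phi_t)\phi_t'$ and (2.1) we get

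$$\partial_t\,\frac{V_2(\phi_t(u))}{\phi_t'(u)}=\frac{\Delta}{\phi_t'(u)} .$$

The maps $\tilde\chi_t=\phi_{-1}\circ\chi_t\circ\phi_1$ thus form the flow of the field

$$\frac{V_2\circ\phi_1}{\phi_1'}=V_2+\Delta q,\qquad q(u)=\int_0^1\frac{dt}{\phi_t'(u)} .$$

Using $\partial_t\chi_{-t}=-\chi_{-t}'V_2$, we find

$$\partial_t\,\chi_{-t}(\tilde\chi_t(u))=\Delta\,\chi_{-t}'(\tilde\chi_t(u))\,q(\tilde\chi_t(u)).$$

Integration over $0\le t\le1$ gives (2.3).

*The random error.* Number the steps of the first four phases by $t=1,\dots,4L$, and let $E_{t-1}$ denote expectation given the past before step $t$. Let $u_t$ be the state after step $t$ divided by $w$, so that $u_0=s/w$ and $u_{4L}=s'/w$. Let $V^{(t)}$ be $V_1,V_2,-V_1$ or $-V_2$, according to the phase. Then $u_t=u_{t-1}+\zeta_t/L$, where

$$|E_{t-1}\zeta_t|\le C,\qquad E_{t-1}\zeta_t^2\le Ch^{-d},\qquad |E_{t-1}\zeta_t-V^{(t)}(u_{t-1})|\le Cw|u_{t-1}-u_0|.\tag{2.4}$$

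The second bound uses the fourth moment of $Y$. The third holds because $\pi$ is 1-Lipschitz. The first two bounds, Doob's inequality and $\eta\le1$ give

$$E\max_{t\le4L}(u_t-u_0)^2\le C.\tag{2.5}$$

We now use the telescoping argument for the weak error of Euler's scheme (cf. Talay and Tubaro (1990)). Let $\Phi_t$ be the flow of $V^{(t)}$ over time $1/L$, so that $\Phi_t(u)=u+V^{(t)}(u)/L+O(L^{-2})$. Put $G_t=\Phi_{4L}\circ\dots\circ\Phi_{t+1}$. Then $G_0=F$, $G_{4L}$ is the identity, and $|G_t'|+|G_t''|\le C$. Therefore

$$u_{4L}-F(u_0)=\sum_{t=1}^{4L}D_t,\qquad D_t=G_t(u_t)-G_t(\Phi_t(u_{t-1})).$$

Here $|D_t|\le C(1+|\zeta_t|)/L$, and by Taylor's formula

$$D_t=G_t'(u_{t-1})\,\frac{\zeta_t-V^{(t)}(u_{t-1})}{L}+O\Big(\frac{1+\zeta_t^2}{L^2}\Big).$$

By (2.4), the martingale $\sum(D_t-E_{t-1}D_t)$ has variance at most $C\eta$, and

$$\sum_t|E_{t-1}D_t|\le C\big(w\max_t|u_t-u_0|+\eta\big).$$

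With (2.5) this yields

$$|E\,u_{4L}-F(u_0)|\le C(w+\eta),\qquad E(u_{4L}-F(u_0))^2\le C(w^2+\eta).\tag{2.6}$$

*Contraction.* Let $j$ be so large that $M_0\ge g^*/2$. Put

$$e=s-T,\qquad e_0=\pi(s)-T,\qquad \theta=w+h^\alpha+\eta,\qquad D(s)=|s-\pi(s)|.$$

Since $T\in[0,R]$, we have $ee_0\ge e_0^2$ and $|e|=|e_0|+D(s)$. By (2.2), (2.3) and (2.6),

$$E(s'-s)=-w\,p(u_0)M_0^2\,e_0+O(w\theta),\qquad E(s'-s)^2\le Cw^2(e^2+\theta^2+\eta).$$

Consequently

$$E(s'-T)^2\le e^2-c_1we_0^2+Cw|e|\theta+Cw^2(e^2+\theta^2+\eta).\tag{2.7}$$

Phase 5 leaves $\pi(s')$ unchanged and multiplies $D(s')$ by $(1-w/L)^L\le\exp(-w)$. As $1-\exp(-2w)\ge w$ for $w\le1/2$, we get

$$(s''-T)^2\le(s'-T)^2-wD(s')^2\le(s'-T)^2-\tfrac12wD(s)^2+w(s'-s)^2 .$$

Combine this with (2.7) and $e^2\le2e_0^2+2D(s)^2$. The negative terms together are at most $-c_2we^2$. Half of this absorbs $Cw|e|\theta$, at the cost of $Cw\theta^2$, and absorbs $Cw^2e^2$ when $j$ is large. Also $w\eta\le\theta^2$. Writing $e_j$ for the error at the start of cycle $j$, we arrive at

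$$E(e_{j+1}^2\mid\text{past})\le(1-c_0w_j)e_j^2+Cw_j(w_j^2+h_j^{2\alpha}+\eta_j^2)\tag{2.8}$$

for all large $j$, uniformly in $P\in\mathcal P$.

Phase 5 does not increase the distance to $T$. So (2.5) gives, for every $j$,

$$\max_{n:\,j(n)=j}|s_n-T|\le|e_j|+N_j,\qquad EN_j^2\le Cw_j^2.\tag{2.9}$$

In particular, $v_j=\sup_PEe_j^2$ is finite.

**For part (i)**

By (2.8) and the theorem of Robbins and Siegmund (1971), $e_j^2$ converges and $\sum w_je_j^2<\infty$ a.s. Since $\sum w_j=\infty$, the limit is zero. Also $\sum EN_j^2<\infty$, so $N_j\to0$ a.s. Now use (2.9).

**For parts (ii) and (iii)**

By (2.8), $v_{j+1}\le(1-c_0w_j)v_j+o(w_j)$. Together with $\sum w_j=\infty$ this gives $v_j\to0$, and (ii) follows from (2.9).

For (iii) take $\kappa^*=3/c_0$. We have $h_j^\alpha=1/j$ and $\eta_j\le1/j$, so the series in (i) converges, and

$$v_{j+1}\le(1-3/j)v_j+O(j^{-3}).$$

Induction gives $v_j=O(j^{-2})$, and (2.9) gives $r_n=O(j(n)^{-2})$. For $L_j=\lceil j^{1+d/\alpha}\rceil$, the index $j(n)$ is of exact order $n^{\alpha/(2\alpha+d)}$. This proves Theorem 1.

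In the remaining proofs we specify laws only on $I\times\mathbb R$. The rest of the mass is spread uniformly over $I'\times\{0\}$, where $I'$ is a fixed cube disjoint from $I$.

**Proof of Theorem 2.** Suppose that the series (1.7) converges. Adding 1 to $\gamma_n$ along a sufficiently sparse sequence preserves this and (1.4), so we may assume $\sum\gamma_n=\infty$. We show that the recursion can get stuck at a wrong value.

Let $P_{\mu,\nu}$ be the law with $g=g^*$ on $I$ under which, given $X=z\in I$, the variable $Y$ equals $1,-1,0$ with probabilities $(\nu+\mu)/2$, $(\nu-\mu)/2$, $1-\nu$. For $|\mu|\le\nu\le1$ this law belongs to $\mathcal P$, is affine in $(\mu,\nu)$, and has $\sigma^2(x)=\nu-\mu^2$.

Put $J=[0.4,0.6]$ and $P^*=P_{0,3/4}$. For $s\in J$, the three laws $Q_0=P_{0,s}$ and $Q_\pm=P_{\pm1/4,\,s+1/16}$ have $\sigma^2(x)=s$, and

$$P^*=Q_0+(6-8s)(Q_++Q_--2Q_0),\qquad P^*\le2Q_0 .\tag{2.10}$$

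*Increments at a frozen state.* For $m<n$ and $s\in J$ let

$$S=S_{m,n}(s)=\sum_{t=m+1}^n\psi_t(s,Z_t),\qquad \tau_{m,n}=\delta_m+\sum_{t=m+1}^n\gamma_t\delta_{t-1}.$$

Compare $S$ with $s_n-s_m$. By (1.4) and the independence of $s_{t-1}$ and $Z_t$,

$$E_Q|S|\le2\tau_{m,n}\qquad\text{for }Q=Q_0,Q_+,Q_-.$$

The mean of $S$ is linear in the law of one observation. Hence (2.10) gives $|E^*S|\le C\tau_{m,n}$, where $E^*$ refers to $P^*$.

Next, $Q_0=(P^*+P^{**})/2$ for some law $P^{**}$. We can thus generate $Z_t\sim Q_0$ by choosing, with a fair coin, between independent variables $Z_t^*\sim P^*$ and $Z_t^{**}\sim P^{**}$. The conditional mean of $S-E_{Q_0}S$ given all the $Z_t^*$ is

$$\tfrac12\sum_t\big(\psi_t(s,Z_t^*)-E^*\psi_t(s,Z)\big).$$

By Jensen's inequality, $E^*|S-E^*S|\le2E_{Q_0}|S-E_{Q_0}S|\le8\tau_{m,n}$. Altogether,

$$E^*|S_{m,n}(s)|\le C\tau_{m,n}\qquad(s\in J),\tag{2.11}$$

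with an absolute constant $C$.

*Blocks of small total gain.* Given $m_0$, define $m_{i+1}$ as the largest $n$ with $\sum_{t=m_i+2}^n\gamma_t\le1/2$. Then $m_i<m_{i+1}<\infty$. By maximality and the monotonicity of $\delta_n$,

$$\delta_{m_{i+1}}\le2\sum_{t=m_i+2}^{m_{i+1}+1}\gamma_t\delta_{t-1}.$$

These ranges of summation are disjoint. With $\tau_i=\tau_{m_i,m_{i+1}}$ we therefore have

$$\sum_{i\ge0}\tau_i\le\delta_{m_0}+3\sum_{t>m_0}\gamma_t\delta_{t-1}\longrightarrow0,\qquad m_0\to\infty.\tag{2.12}$$

Start the recursion at time $m_i$ from a point $s\in J$, and run it under $P^*$. For $m_i<n\le m_{i+1}$, the numbers $d_n=E^*|s_n-s|$ satisfy, by (1.4) and (2.11),

$$d_n\le C\tau_i+\sum_{t=m_i+2}^n\gamma_td_{t-1}.$$

Hence $\max d_n\le2C\tau_i$.

*The contradiction.* By (2.12), choose $m_0$ with $2C\sum\tau_i\le1/40$ and $\delta_{m_0}<1/20$. Under $P^*$, the Markov chain $(s_{m_i})_{i\ge0}$, stopped on leaving $J$, travels an expected total distance of at most $1/40$. If it starts in $[0.45,0.55]$, it therefore stays in $J$ forever with probability at least $1/2$.

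The event $s_{m_0}\in[0.45,0.55]$ has positive probability under $P_{0,1/2}$, by Markov's inequality. Since $P_{0,1/2}\ll P^*$, it also has positive probability under $P^*$. Thus $\inf_iP^*(s_{m_i}\in J)>0$, which contradicts $E^*|s_n-3/4|\to0$. This proves Theorem 2.

**Proof of the Corollary.** Here $\alpha=\gamma$. Let $b$ satisfy the stated inequality, and take $L_j=\lceil j^{1/b-1}\rceil\ge j^{1+d/\gamma}$ in Theorem 1(iii). Then $j(n)$ is of exact order $n^b$. So $r_n=O(n^{-2b})$, and the gain is $O(n^{-(1-b)})=O(n^{-a})$.

Conversely, Theorem 2 with $\delta_n=C(n+1)^{-b}$ gives $a+b\le1$. The bound $b\le\gamma/(2\gamma+d)$ holds for all estimators, by the usual two-point argument (Tsybakov (2009), Ch. 2). Take $g=g^*$ on $I$ and $Y$ conditionally symmetric on $\{0,\pm1\}$. Compare $\sigma^2\equiv1/2$ with its perturbation by a smooth bump of width $h=n^{-1/(2\gamma+d)}$ and height $ch^\gamma$. The Kullback–Leibler divergence between the two laws of the sample is bounded.

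**Proof of Theorem 3.** Suppose that $r_n=O(n^{-2b})$ with $b>0$. Constants may now depend on $b$ and on the recursion.

For $\lambda\in[2,3]$, let $P_\lambda$ have density $g^*$ on $I\times\{1\}$ and density $(\lambda-1)g^*$ on $I\times\{0\}$. Then $P_\lambda\in\mathcal P$, the law $P_\lambda$ is affine in $\lambda$, and

$$\sigma^2(x)=T(\lambda)=\frac{\lambda-1}{\lambda^2}.$$

The proof rests on the double pole of $T$ at zero. Write

$$\bar A_t(\lambda)=E_\lambda A_t=1+p_t+p_t'\lambda,\qquad \bar B_t(\lambda)=E_\lambda B_t=q_t+q_t'\lambda,\qquad \Pi_{m,n}=\prod_{t=m+1}^n\bar A_t .$$

The means $\mu_t(\lambda)=E_\lambda s_t$ satisfy $\mu_t=\bar A_t\mu_{t-1}+\bar B_t$. All these functions are polynomials, and we extend them to complex $\lambda$. On $[2,3]$ we have $|\mu_t-T|\le Ct^{-b}$.

*Size of the coefficients.* On $[2,3]$,

$$p_tT+p_t'\lambda T+q_t+q_t'\lambda=(\mu_t-T)-\bar A_t(\mu_{t-1}-T).$$

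The functions $T,\lambda T,1,\lambda$ are linearly independent. Hence $\nu_t=|p_t|+|p_t'|+|q_t|+|q_t'|$ satisfies $\nu_t\le C(1+\nu_t)t^{-b}$, and so $\nu_t=O(t^{-b})$.

The signed measure $\partial_\lambda P_\lambda$ has total mass zero. Since $4g^*|I|\le1$, its density with respect to $P_\lambda$ is at most one in modulus. By the Cauchy–Schwarz inequality, $\mathrm{Var}_\lambda(A_ty+B_t)\ge(p_t'y+q_t')^2$ for every real $y$. The two terms in

$$s_t=A_t(s_{t-1}-\mu_{t-1})+(A_t\mu_{t-1}+B_t)$$

are uncorrelated. Therefore $\mathrm{Var}_\lambda s_t\ge\bar A_t^2\,\mathrm{Var}_\lambda s_{t-1}+(p_t'\mu_{t-1}+q_t')^2$, and iteration gives

$$\sum_{t=m+1}^n\Pi_{t,n}^2\,(p_t'\mu_{t-1}+q_t')^2\le Cn^{-2b}\quad\text{on }[2,3].\tag{2.13}$$

*Analytic continuation.* There is a radius $\varrho>3$, depending only on $b$, such that for every polynomial $H$ and all $K>0$, $m\ge1$,

$$\sup_{[2,3]}|H|\le Km^{-b},\quad\sup_{|\lambda|\le\varrho}|H|\le Km\quad\Longrightarrow\quad|H(0)|+|H'(0)|\le2Km^{-b/2}.\tag{2.14}$$

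Indeed, let $G$ be the Green function of $\mathbb C\setminus[2,3]$ with pole at infinity, and put $G_\varrho=\min_{|\lambda|=\varrho}G$. By the maximum principle,

$$\log|H/K|\le\big(-b+(1+b)G/G_\varrho\big)\log m\quad\text{for }|\lambda|\le\varrho .$$

Choose $\varrho$ so large that $(1+b)G\le bG_\varrho/2$ on the unit disc, and apply Cauchy's estimate. Below, "the disc" means $\{|\lambda|\le\varrho\}$.

*The products stay close to one.* For large $t$ we have $|\bar A_t-1|\le1/2$ on the disc. So $\ell_{m,n}=\sum_{t=m+1}^n\log\bar A_t$ is defined there for large $m$, with principal logarithms. We claim that for all large $m$,

$$|\ell_{m,n}|\le Cm^{-b/2}\quad\text{on the disc},\qquad m\le n\le2m.\tag{2.15}$$

Use induction on $n$. Suppose that $|\ell_{m,t}|\le1$ on the disc for $m\le t<n$. Then $|\ell_{t,n}|\le3$ for $m\le t\le n$. The polynomial

$$H=\lambda^2\sum_{t=m+1}^n\Pi_{t,n}\bar B_t-(\lambda-1)(1-\Pi_{m,n})$$

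is thus $O(m)$ on the disc. On $[2,3]$ it equals $\lambda^2[(\mu_n-T)-\Pi_{m,n}(\mu_m-T)]$, which is $O(m^{-b})$. Moreover,

$$H(0)=1-\Pi_{m,n}(0),\qquad H'(0)=-H(0)-\Pi_{m,n}'(0).$$

Since $\ell_{m,n}(0)$ is real, (2.14) gives $|\ell_{m,n}(0)|+|\ell_{m,n}'(0)|\le Cm^{-b/2}$.

Now apply (2.13) at $\lambda=2$ and $\lambda=3$. We have $|\Pi_{t,n}|\ge\exp(-3)$ and $\mu_{t-1}(2)-\mu_{t-1}(3)\to1/36$. It follows that $\sum_{t=m+1}^n(p_t')^2\le Cm^{-2b}$, and hence, on the disc,

$$|\ell_{m,n}''|\le4\sum_{t=m+1}^n(p_t')^2\le Cm^{-2b}.$$

Taylor's formula gives (2.15) for this $n$, with $C$ independent of $m$ and $n$. For large $m$ the bound is at most one, so the induction continues.

*The contradiction.* Summing (2.15) over dyadic blocks shows that $\Pi_{t,n}$ is bounded on the disc, uniformly in $n\ge t\ge m_0$, for some $m_0$. Consequently

$$\mu_n=\Pi_{m_0,n}\mu_{m_0}+\sum_{t=m_0+1}^n\Pi_{t,n}\bar B_t=O(n)\quad\text{on the disc}.$$

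The polynomial $\lambda^2\mu_n-(\lambda-1)$ is then $O(n)$ on the disc and $O(n^{-b})$ on $[2,3]$. By (2.14), its value at zero tends to zero. But that value is 1. This proves Theorem 3.

## References

**Casalaina-Martin S., Frongillo R., Morgan T., Waggoner B.** (1997–2017 COLT series; 2017), Multi-observation elicitation. Proc. Mach. Learn. Res. 65.

**Dürr H.-B., Stanković M.S., Ebenbauer C., Johansson K.H.** (2013), Lie bracket approximation of extremum seeking systems. Automatica 49, 1538–1552.

**Feiling J., Belabbas M.-A., Ebenbauer C.** (2022), Gradient approximation and multivariable derivative-free optimization based on noncommutative maps. IEEE Trans. Automat. Control 67.

**Frongillo R., Kash I.A.** (2021), Elicitation complexity of statistical properties. Biometrika 108, 857–879.

**Osband K.** (1985), Providing Incentives for Better Cost Forecasting. Ph.D. thesis, University of California, Berkeley.

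**Révész P.** (1973), Robbins–Monro procedure in a Hilbert space and its application in the theory of learning processes I. Stud. Sci. Math. Hungar. 8, 391–398.

**Robbins H., Siegmund D.** (1971), A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, Academic Press, New York, 233–257.

**Scheinker A., Krstić M.** (2014), Extremum seeking with bounded update rates. Systems Control Lett. 63, 25–31.

**Shen Y., Gao C., Witten D., Han F.** (2020), Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

**Stadtmüller U., Tsybakov A.B.** (1995), Nonparametric recursive variance estimation. Statistics 27, 55–63. Preprint version, August 1992.

**Talay D., Tubaro L.** (1990), Expansion of the global error for numerical schemes solving stochastic differential equations. Stochastic Anal. Appl. 8, 483–509.

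**Tsybakov A.B.** (2009), Introduction to Nonparametric Estimation. Springer, New York.

**Wang L., Brown L.D., Cai T.T., Levine M.** (2008), Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

**Welford B.P.** (1962), Note on a method for calculating corrected sums of squares and products. Technometrics 4, 419–420.
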